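\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\Prem}{\mathrm{Prem}}
\newcommand{\dfc}{\mathrm{def}}
\newcommand{\up}{\mathrm{up}}

\title{Static risk management in Markov decision processes\\ in polynomial time}
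\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expected return of a discounted Markov decision process (MDP) can be maximized in time polynomial in the length of the input.
For static risk criteria, such as the average value-at-risk (AVaR, or CVaR) of the return, known running times grow with a power of the effective horizon $1/(1-\gamma)$, which is exponential in that length.
We show that this dependence can be made polylogarithmic.
Our main result is a fully polynomial-time approximation scheme for static AVaR control, with the transition probabilities, the rewards, the discount factor and the risk level all written in binary.
It returns a policy whose risk premium is within a factor $1+\varepsilon$ of the optimum over all history-dependent policies.
The same algorithm handles the value-at-risk, the probability of missing a target and the expected shortfall.
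It stores few atoms per state and locates them by bisection.
Each bisection step solves linear programs of polynomial size, in which a Gaussian perturbation of the target compresses exponentially many time steps.
\end{abstract}

\section{Introduction}

The subject of this paper is the computational cost of managing risk in a known Markov decision process (MDP).
The benchmark is the risk-neutral problem.
Value iteration solves it in a number of rounds proportional to the effective horizon $1/(1-\gamma)$, and linear programming solves it in time polynomial in the number of \emph{bits} of the input \citep{puterman,khachiyan}.
Thus long horizons, rare transitions and rewards of very different sizes are no obstacle to maximizing an expectation.

A risk-averse agent cares about the lower tail of the return.
The usual criteria are the probability of missing a target \citep{white}, the value-at-risk (VaR), and the average value-at-risk (AVaR), also known as CVaR \citep{bauerle,chow15}.
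They are called \emph{static}, because they are applied once to the whole return.
Their optimal policies depend on the past rewards, so dynamic programming (DP) has to run on a continuous state space.
The algorithms that we know discretize this space and proceed one time step after another.
They are pseudo-polynomial at best, and they are slowest for long horizons and rare, large losses.

The distributional approach \citep{bellemare17,bellemare23} suggests summarizing each return distribution by a few atoms.
\citet{achab} showed that with two atoms and a $2$-Wasserstein projection one obtains a coherent risk measure, the Bellman AVaR, which is the value of a robust MDP with twice as many states.
They used it to select safe policies among the risk-neutral optimal ones.
This leaves two problems.
First, their control algorithms require a \emph{balanced} MDP, in which all policies have the same expected return.
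Second, the Bellman AVaR is only an optimistic proxy for the AVaR, and it can prefer a policy that is riskier by an unbounded factor (Section~\ref{sec:illustrations}).
One would like to know whether the true AVaR can be optimized with few atoms, in every MDP, in polynomial time.

We prove that it can, up to any inverse-polynomial relative error.
Call \emph{risk premium} of a policy the difference between the optimal expected return and the AVaR of that policy.
For any level $\alpha\le 1/2$, our algorithm finds a policy whose premium is at most $1+\varepsilon$ times the smallest possible one.
Its running time is polynomial in $1/\varepsilon$ and in the binary length of the MDP and of $\alpha$.
In a balanced MDP, this breaks the ties according to the true AVaR.
When the rewards are costs, the same guarantee holds for the AVaR of the cost, at every level.
These statements follow from a more general one (Theorem~\ref{th:main}), which approximates the optimal tail probability and the optimal shortfall for all states and all targets at once.

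The proof has two parts.
The first is a bisection on the positions of the atoms.
It relies on the observation that a fine resolution is needed only while the target stays near an atom of the previous, coarser approximation.
The second part deals with the exponentially many steps that the process may spend there.
We perturb the target by a small Gaussian noise.
This makes the occupation measure of \emph{every} policy so smooth that polynomials of logarithmic degree describe it, with an error that stays negligible when summed over the horizon.
Optimizing over these polynomials is a small linear program.

Section~\ref{sec:background} gives the background and reviews earlier work.
Section~\ref{sec:tables} introduces our atomic representation.
Section~\ref{sec:smoothing} constructs the linear program and proves the main theorem.
Section~\ref{sec:control} derives the consequences for control, Section~\ref{sec:illustrations} gives two illustrations, and Section~\ref{sec:conclusion} concludes.

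\paragraph{Notations.}
We write $z_+=\max(z,0)$, and $\I\{\cdot\}$ or $\I_C$ for indicators.
The quantile function of a random variable $Z$ is $F_Z^{-1}$, and $\|\cdot\|_1$ is the norm of $L^1(\R)$.
All inputs are rational numbers written in binary, and running times count bit operations.
The relative error $\varepsilon\in(0,1]$ is the inverse of an integer.

\section{Background}\label{sec:background}

We fix the model, recall the risk criteria and what is known about them, and reduce them to a problem with a moving target.

\subsection{Markov decision process}

An MDP $(\X,\A,P,r,\gamma)$ has finite state and action spaces, transition probabilities $P(x'|x,a)$, rewards $r(x,a,x')$ of either sign, and a discount factor $0<\gamma<1$.
We denote by $L$ its binary length and by $p_{\min}$ its smallest positive transition probability.
A \emph{policy} $\pi$ may depend on the history and may use private randomness.
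Its return is
\[
Z=\sum_{t\ge0}\gamma^tR_t,\qquad R_t=r(X_t,A_t,X_{t+1}).
\]
We set $M=1+\|r\|_\infty/(1-\gamma)$, so that $|Z|\le M-1$.
The optimal expected return $V^*(x)$ and a stationary policy $\pi^*$ attaining it can be computed in time polynomial in $L$.

\subsection{Static risk and robustness}

Fix an initial state $x_0$ and a level $0<\alpha<1$.
The VaR and the (left) AVaR of a policy are
\[
\VaR_\alpha(\pi)=\max\{y:\Pb^\pi(Z<y)\le\alpha\},
\qquad
\AVaR_\alpha(\pi)=\frac1\alpha\int_0^\alpha F_Z^{-1}(v)\,dv .
\]
The agent wants them to be large.
We use two classical formulas \citep{rockafellar,follmer}:
\begin{align}
\AVaR_\alpha(\pi)&=\max_{y\in\R}\Big\{y-\frac1\alpha\E^\pi(y-Z)_+\Big\},\label{eq:RU}\\
\AVaR_\alpha(\pi)&=\min\Big\{\E^\pi[wZ]:\ 0\le w\le\frac1\alpha,\ \E^\pi[w]=1\Big\}.\label{eq:dual}
\end{align}
The maximum in \eqref{eq:RU} is attained at $y=F_Z^{-1}(\alpha)$.
By \eqref{eq:dual}, AVaR control is a robust problem in which an adversary reweights entire trajectories \citep{chow15}.

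\paragraph{Rectangular models.}
An adversary who acts separately at each state-action pair gives a finite-dimensional contraction in supremum norm \citep{iyengar,nilim}.
The operators of \citet{achab} are also such contractions.
Their fixed points can now be approximated in polynomial time for every discount factor, by an algorithm of OpenAI presented in \citet{fearnley}.
This does not apply to \eqref{eq:dual}, whose constraint couples all states and all periods; see the discussion in \citet{grandclement}.

\paragraph{Static criteria.}
On the original state space, distributional DP can optimize only linear and exponential utilities \citep{marthe}.
The standard remedy is to add a real variable to the state \citep{white,bauerle}, and it has been developed in the distributional setting by \citet{pires} and \citet{moghimi}.
Adding the risk level instead \citep{chow15} does not give optimal policies in general \citep{hau}.
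Approximation algorithms for discounted threshold problems are given by \citet{brazdil} and \citet{randour}, and \citet{latha} prove approximability for robust models.
None of these works gives a running time polynomial in $L$.
Polynomial approximation schemes are known for monotone one-dimensional dynamic programs whose number of steps is written in \emph{unary} \citep{gopalan,halman}.
They are the closest results to ours.
They round once per time step, so they need at least of order $1/(1-\gamma)$ rounds on a discounted problem.

\paragraph{Borrowed ideas.}
We take from \citet{gopalan} and \citet{halman} the storage of a monotone function by the points where it crosses geometrically spaced levels.
Coarse-to-fine DP goes back to \citet{chow91}, and linear programming over occupation measures is classical \citep{altman}.
Mollification is used by \citet{krylov} to bound discretization errors in stochastic control.
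Short expansions of Gaussians on small boxes are the basis of the fast Gauss transform \citep{greengard}.

\subsection{The target process}

\begin{definition}\textsc{(Elementary losses).}\label{def:loss}
An \emph{elementary loss} $\psi$ is one of the functions
\[
\I\{z>0\},\qquad z_+,\qquad -\I\{z\le0\},\qquad -(-z)_+ .
\]
For an initial state $x$ and a target $y\in\R$, we set
\[
J^\pi(x,y)=\E^\pi_x\big[\psi(y-Z)\big],\qquad W(x,y)=\inf_\pi J^\pi(x,y).
\]
\end{definition}

The first two losses describe \emph{safe} control: minimize the failure probability $\Pb(Z<y)$ or the shortfall $\E(y-Z)_+$.
The last two describe \emph{risky} control: maximize the success probability $\Pb(Z\ge y)$ or the excess $\E(Z-y)_+$.
The first and third differ by a constant, but approximating them with a relative error are different tasks.
Each $\psi$ is non-decreasing, has constant sign, and satisfies $\psi(\gamma z)=\kappa\psi(z)$.
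Here $\kappa=1$ for the two indicators, and $\kappa=\gamma$ for the other two losses, which vanish at $0$.

Given an initial target $Y_0$, the \emph{target process} is
\begin{equation}\label{eq:target}
Y_{t+1}=(Y_t-R_t)/\gamma .
\end{equation}
With $Z_t=\sum_{i\ge0}\gamma^iR_{t+i}$, we have $Y_0-Z=\gamma^t(Y_t-Z_t)$, and therefore
\begin{equation}\label{eq:scaling}
\psi(Y_0-Z)=\kappa^t\,\psi(Y_t-Z_t).
\end{equation}

\begin{lemma}\textsc{(Properties of $W$).}\label{lem:basic}
\begin{enumerate}[(i)]
\item The functions $J^\pi(x,\cdot)$ and $W(x,\cdot)$ are non-decreasing and have the sign of $\psi$. On $[-M,M]$, their absolute value is at most $2M$.
\item If $|y|\ge M$, then $W(x,y)=J^{\pi^*}(x,y)=\psi(y-V^*(x))$.
\item If $Y_0=y$ and $\sigma$ is a bounded stopping time of the state-action history, then
$\E^\pi_x[\kappa^\sigma W(X_\sigma,Y_\sigma)]\le J^\pi(x,y)$.
\end{enumerate}
\end{lemma}

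\begin{proof}
Part (i) follows from the properties of $\psi$ and $|Z|<M$.
If $|y|\ge M$, all the values of $y-Z$ lie on one side of $0$, where $\psi$ is affine and non-decreasing.
Thus $J^\pi(x,y)=\psi(y-\E^\pi_xZ)$, which gives (ii).
Given the history up to time $\sigma$, the rest of the trajectory is generated by some policy started at $X_\sigma$.
Conditioning in \eqref{eq:scaling} gives (iii).
\end{proof}

\section{Atomic tables}\label{sec:tables}

From now on, $\psi$ is fixed.
We represent $W(x,\cdot)$ by a staircase with few steps.
For the first loss, one can think of the steps as the atoms of a distribution.
Each atom carries a policy that certifies it.

\begin{definition}\textsc{(Table).}\label{def:table}
An \emph{atom} at state $x$ is a triple $(q,\ell,\pi)$, with rational \emph{location} $q\in[-M,M]$ and rational \emph{level} $\ell\in[-4M,4M]$, such that $J^\pi(x,q)\le\ell$.
A \emph{table} gives each state a finite set of atoms, one of which is located at $M$.
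Its \emph{bound} is the function
\[
G(x,y)=
\begin{cases}
\min\{\ell:\ (q,\ell,\pi)\text{ is an atom at }x,\ q\ge y\}&\text{if }|y|<M,\\
\psi(y-V^*(x))&\text{if }|y|\ge M.
\end{cases}
\]
We denote by $Q_x$ the set formed by $-M$ and the locations of the atoms at $x$.
\end{definition}

For each $(x,y)$, a table provides a policy $\pi_{x,y}$: the policy of an atom attaining the minimum if $|y|<M$, and $\pi^*$ otherwise.
By Lemma~\ref{lem:basic}-(i) and (ii),
\begin{equation}\label{eq:certified}
W(x,y)\le J^{\pi_{x,y}}(x,y)\le G(x,y).
\end{equation}
In the other direction, we allow both a horizontal and a vertical error.

\begin{definition}\textsc{(Accuracy).}\label{def:accuracy}
Let $0<D\le2M$, and let $\Phi(v)=v+c|v|+b$ with $0\le c\le1$ and $b\ge0$.
A table is \emph{$(D,\Phi)$-accurate} if
\[
G(x,y)\le\Phi\big(W(x,y+D)\big)\qquad\text{for all }x\in\X,\ y\in\R .
\]
A pair $(x,y)$ is \emph{critical} if $y\in[q,q+D]$ for some $q\in Q_x$, and \emph{settled} otherwise.
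\end{definition}

The function $\Phi$ is non-decreasing and satisfies $\Phi(v)\ge v$, so the inequality always holds when $|y|\ge M$.
Our aim is to halve $D$ while changing $\Phi$ very little.
The next lemma describes two situations in which the horizontal error of the current table costs nothing.

\begin{lemma}\textsc{(Handing over to a coarse table).}\label{lem:handover}
Consider a $(D,\Phi)$-accurate table, a state $x$ and two targets $y'\le y$.
If $y-y'\ge D$, or if $(x,y)$ is settled, then $G(x,y')\le\Phi(W(x,y))$.
\end{lemma}

\begin{proof}
If $|y'|\ge M$, then $G(x,y')=W(x,y')\le W(x,y)\le\Phi(W(x,y))$.
If $y-y'\ge D$, then $G(x,y')\le\Phi(W(x,y'+D))\le\Phi(W(x,y))$.
In the remaining case, $(x,y)$ is settled, so the interval $[y-D,y]$ contains no point of $Q_x$.
It contains $y'\in(-M,M)$, and $\pm M\in Q_x$.
Hence it lies in $(-M,M)$ and $G(x,\cdot)$ is constant on it.
Thus $G(x,y')=G(x,y-D)\le\Phi(W(x,y))$.
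\end{proof}

\section{Smoothing away the horizon}\label{sec:smoothing}

By Lemma~\ref{lem:handover}, finer planning is needed only until the target leaves a few short intervals, or until the recursion \eqref{eq:target} has expanded a small initial margin to size $D$.
This can take of order $1/(1-\gamma)$ steps.
The next proposition covers all of them with a single linear program.

\begin{proposition}\textsc{(Refining one atom).}\label{prop:refine}
Consider a $(D,\Phi)$-accurate table with $D$ rational, a state $x_0$, and rationals $y_0\in[-M,M]$ and $\beta\in(0,1]$.
One can compute a policy $\widehat\pi$ and a rational $u$ such that
\[
J^{\widehat\pi}(x_0,y_0)\ \le\ u\ \le\ \Phi\big(W(x_0,y_0+D/4)\big)+\beta .
\]
The running time is polynomial in $L$ and in the binary lengths of $D$, $y_0$, $\beta$ and the list of locations and levels.
The policy $\widehat\pi$ calls the policies of the table as subroutines.
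\end{proposition}

The proof occupies the next three subsections.

\subsection{The linear program}

\paragraph{A linear test for positivity.}
Let $I$ be an interval with midpoint $c$ and half-length $h>0$.
If $f$ agrees on $I$ with a polynomial or an entire function, write $f(c+hv)=\sum_{j\ge0}c_jv^j$ and define the \emph{norm} and the \emph{deficit} of $f$ on $I$ by
\[
\|f\|_I=\sum_{j\ge0}|c_j|,\qquad \dfc_I(f)=\sum_{j\ge1}|c_j|-c_0 .
\]
Both are subadditive and positively homogeneous.
We have $\dfc_I(f)\le\|f\|_I$ and $\sup_I|f|\le\|f\|_I$.
If $\dfc_I(f)\le0$, then $f\ge0$ on $I$.
For a polynomial of degree at most $m$, this condition amounts to $2m+1$ linear inequalities with $m$ auxiliary variables.
Finally,
\begin{equation}\label{eq:restrict}
\|f(r+\gamma\,\cdot)\|_I=\|f\|_{r+\gamma I},
\qquad
\|f\|_{I'}\le\|f\|_I\quad\text{for }I'\subseteq I .
\end{equation}
The second relation holds because passing to $I'$ replaces $v$ by $a+bv$ with $|a|+|b|\le1$.

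\paragraph{Parameters.}
Let
\[
N=\sum_x|Q_x|,\qquad T=\Big\lceil\frac3{1-\gamma}\Big\rceil,\qquad B=\frac{7M}\gamma .
\]
Let $m$ be the least integer $m\ge6$ such that
\begin{equation}\label{eq:m}
3000\,m^2NTB\,2^{-m}\le\beta .
\end{equation}
Then $m=O(\log(NTB/\beta))$, which is logarithmic in the horizon.
Set
\[
\omega=2^{-m},\qquad s=\frac D{32m},\qquad\zeta=\frac{14\,mT\omega}s .
\]

\paragraph{Cells and pieces.}
The \emph{cells} are the intervals $[\frac{js}{2m},\frac{(j+1)s}{2m})$ for $j\in\mathbb Z$.
Let $C_{\rm in}$ be the union of the cells contained in $[y_0,y_0+D/8]$.
Let $C_x$ be the union of the cells contained in $\bigcup_{q\in Q_x}[q-2D,q+D]$, which is a subset of $[-5M,5M]$.
Together, the sets $C_x$ have at most $192m^2N$ cells.
Their total length $\Lambda$ is at most $3DN=96msN$, so
\begin{equation}\label{eq:extra}
\zeta\Lambda\le1344\,m^2NT\omega .
\end{equation}
Cut each cell of $C_{x'}$ at the points $y$ such that $r(x,a,x')+\gamma y$ is an endpoint of a cell for some $(x,a)$.
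Since $\gamma<1$, this makes at most $|\X||\A|$ cuts per cell.
We call the resulting half-open intervals the \emph{pieces} of $C_{x'}$.
If $I$ is one of them, each interval $r(x,a,x')+\gamma I$ lies in a single cell.

\paragraph{Flows.}
For integrable functions $\rho$ and $\mu=(\mu_{x,a})$ on $\R$, define
\begin{equation}\label{eq:S}
S_{x'}[\rho,\mu](y)=\I\{x'=x_0\}\rho(y)
+\kappa\sum_{x,a}P(x'|x,a)\,\gamma\,\mu_{x,a}\big(r(x,a,x')+\gamma y\big)
-\sum_a\mu_{x',a}(y).
\end{equation}
Here $\rho$ stands for the density of the initial target, and $\mu_{x,a}$ for the density of the mass that plays $a$ at $x$.
Then $S_x$ is the density of the mass that stops at $x$.
The map $S$ is linear, and
\begin{equation}\label{eq:L1}
\sum_x\|S_x[\rho,\mu]\|_1\le\|\rho\|_1+2\sum_{x,a}\|\mu_{x,a}\|_1 .
\end{equation}
If $\rho$ and $\mu$ vanish outside $[-5M,5M]$, then $S[\rho,\mu]$ vanishes outside $[-6M/\gamma,6M/\gamma]$.
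On this last interval, $|G|\le B$.

\paragraph{The program.}
The unknowns are a function $\rho$ vanishing outside $C_{\rm in}$ and functions $\mu_{x,a}$ vanishing outside $C_x$.
Each of them is a polynomial of degree at most $m$ on every cell.
With $\nu_x=S_x[\rho,\mu]+\zeta\,\I_{C_x}$, the program is
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&\sum_x\int G(x,y)\,\nu_x(y)\,dy\\
\text{subject to}\quad&\textstyle\int\rho=1,\quad\dfc_I(\rho)\le0&&\text{for each cell $I$ of }C_{\rm in},\\
&\dfc_I(\mu_{x,a})\le0&&\text{for all $x,a$ and each cell $I$ of }C_x,\\
&\dfc_I(\nu_x)\le0&&\text{for all $x$ and each piece $I$ of }C_x .
\end{aligned}
\end{equation}
The function $\nu_x$ is a polynomial on each piece, and $G(x,\cdot)$ is piecewise affine with rational data.
So \eqref{eq:LP} is a linear program in the coefficients of $\rho$ and $\mu$.
It has polynomially many variables and constraints, and its entries are rationals that can be computed in polynomial time.

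\subsection{From solutions to policies}

\begin{lemma}\textsc{(Every solution can be played).}\label{lem:sound}
From a feasible point of \eqref{eq:LP} with objective value $v$, one obtains a policy $\widehat\pi$ with $J^{\widehat\pi}(x_0,y_0)\le v+B\zeta\Lambda$.
\end{lemma}

\begin{proof}
The constraints make $\rho$ a probability density, $\mu$ non-negative, and $\nu_x$ non-negative on $C_x$.
Outside $C_x$, the last sum in \eqref{eq:S} vanishes, so $\nu_x\ge0$ everywhere.
Set
\[
d_x=\nu_x+\sum_a\mu_{x,a},\qquad
p_{x,a}=\frac{\mu_{x,a}}{d_x},\qquad
p_x=1-\sum_ap_{x,a},
\]
with $0/0=0$. Then $d_xp_x=\nu_x$.

The policy $\widehat\pi$ draws $Y_0$ from $\rho$ and updates $Y_t$ by \eqref{eq:target}.
At $(X_t,Y_t)=(x,y)$, it plays $a$ with probability $p_{x,a}(y)$, and it \emph{hands over} with probability $p_x(y)$.
From the time $\tau$ of the handover onwards, it follows the policy $\pi_{X_\tau,Y_\tau}$ of the table.

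For a family $f=(f_x)$ of functions, write $\int f=\sum_x\int f_x$, and define
\[
(\mathcal Kf)_{x'}(y)=\kappa\sum_{x,a}P(x'|x,a)\,\gamma\,(f_xp_{x,a})\big(r(x,a,x')+\gamma y\big).
\]
This operator is linear and positive, and $\int\mathcal Kf=\kappa\int f(1-p)$.
Let $f^0_x=\I\{x=x_0\}\rho$.
Then $\mathcal K^tf^0$ is $\kappa^t$ times the density of $(X_t,Y_t)$ on the event $\{\tau\ge t\}$.
By \eqref{eq:S},
\[
d=f^0+\zeta\,\I_C+\mathcal Kd .
\]
By induction, the partial sums of $f=\sum_{t\ge0}\mathcal K^tf^0$ are at most $d$.
So $e=d-f$ is non-negative and integrable, and $e=\zeta\,\I_C+\mathcal Ke$.
Integrating, and using $\kappa\le1$, we get $\int e\le\zeta\Lambda+\int e(1-p)$.
In other words, $\int ep\le\zeta\Lambda$.
Since $|G|\le B$ wherever $d>0$,
\begin{equation}\label{eq:stopped}
\E\big[\kappa^\tau G(X_\tau,Y_\tau)\,\I\{\tau<\infty\}\big]
=\int Gfp=\int G\nu-\int Gep\le v+B\zeta\Lambda .
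\end{equation}

The event $\{\tau=\infty\}$ contributes nothing to $\E[\psi(Y_0-Z)]$.
Indeed, if $\kappa=1$, then $\sum_t\Pb(\tau\ge t)=\int f<\infty$, so this event has probability zero.
If $\kappa=\gamma$, then on this event $Y_t\in C_{X_t}$ stays bounded.
Hence $Y_0-Z=\lim_t\gamma^t(Y_t-Z_t)=0$, and $\psi(0)=0$.

Finally, $Y_0\ge y_0$, so $J^{\widehat\pi}(x_0,y_0)\le\E[\psi(Y_0-Z)]$.
By \eqref{eq:scaling} and \eqref{eq:certified}, this is at most the left-hand side of \eqref{eq:stopped}.
\end{proof}

\subsection{From policies to solutions}

A policy may change its action exponentially often as the target varies, and we do not try to describe these changes.
We only describe its occupation measure after the target has been blurred.

\begin{lemma}\textsc{(Every policy can be smoothed).}\label{lem:complete}
For every policy $\pi$, the program \eqref{eq:LP} has a feasible point with objective value at most
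\[
\Phi\big(J^\pi(x_0,y_0+D/4)\big)+B\zeta\Lambda+74\,mTB\omega .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: stopping.}
Run $\pi$ from $x_0$, with $Y_0=y_0+D/4$.
Let $\sigma$ be the first time $t$ at which $(X_t,Y_t)$ is settled or $\gamma^{-t}\ge8$.
Since $\gamma^T\le e^{-3}<1/8$, we have $\sigma\le T$.

A state-action history $h$ has a length $t(h)$, a last state $x(h)$ and a current target $y(h)$.
Let $h_0$ be the history of length $0$.
Let $\mathcal H_{\rm c}$ be the set of histories along which $\sigma>t(h)$, and $\mathcal H_{\rm s}$ the set of those along which $\sigma=t(h)$.
Both sets are finite.
Give $h$ the weight $w(h)=\kappa^{t(h)}\Pb^\pi(h)$, and let $w(h,a)$ be the part of this weight on which $a$ is played next.
Then
\begin{equation}\label{eq:weights}
\sum_{h\in\mathcal H_{\rm c}}w(h)\le T,\qquad\sum_{h\in\mathcal H_{\rm s}}w(h)\le1 .
\end{equation}

\emph{Step 2: blurring.}
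Let $O$ be Gaussian, with mean $3D/16$ and standard deviation $s$.
Let $g_h$ be the density of $y(h)-\gamma^{-t(h)}O$.
It is Gaussian, with standard deviation $s_h=\gamma^{-t(h)}s\ge s$.
The points within $2ms_h$ of its mean form the \emph{window}
\[
\big[\,y(h)-\gamma^{-t(h)}D/4,\ \ y(h)-\gamma^{-t(h)}D/8\,\big].
\]
Let $\overline g_h$ be equal to $g_h$ on the window and to $0$ elsewhere.
Its mass $\overline p$ does not depend on $h$, and $1-\overline p\le2e^{-2m^2}\le\omega$.

For any family $\varphi=(\varphi_h)$ of functions, set
\[
\mu^\varphi_{x,a}=\sum_{h\in\mathcal H_{\rm c},\ x(h)=x}w(h,a)\,\varphi_h .
\]
Suppose that $h'$ extends $h$ by a transition $(x,a,x')$.
Then $w(h')=\kappa P(x'|x,a)w(h,a)$, and both $\varphi=g$ and $\varphi=\overline g$ satisfy $\varphi_{h'}(y)=\gamma\,\varphi_h(r(x,a,x')+\gamma y)$.
So the first two terms of \eqref{eq:S} count each history of $\mathcal H_{\rm c}\cup\mathcal H_{\rm s}$ once, and the last term removes those of $\mathcal H_{\rm c}$:
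\begin{equation}\label{eq:telescope}
S_x[\varphi_{h_0},\mu^\varphi]=\sum_{h\in\mathcal H_{\rm s},\ x(h)=x}w(h)\,\varphi_h
\qquad\text{for }\varphi\in\{g,\overline g\}.
\end{equation}

\emph{Step 3: passing to polynomials.}
Define $\widehat g_h$ cell by cell.
If the midpoint of the cell is within $ms_h$ of the mean of $g_h$, take the Taylor polynomial of $g_h$ of degree $m$ at that midpoint.
Otherwise, take $0$.
By Lemma~\ref{lem:gauss} in Appendix~A, on every cell $I$,
\begin{equation}\label{eq:taylor}
\dfc_I(\widehat g_h)\le0,\qquad\|\widehat g_h\|_I\le1/s,\qquad\|g_h-\widehat g_h\|_I\le\omega/s .
\end{equation}
The cells on which $\widehat g_h$ is not zero are contained in the window of $h$.

Let $h\in\mathcal H_{\rm c}$.
Then $y(h)\in[q,q+D]$ for some $q\in Q_{x(h)}$, and $\gamma^{-t(h)}<8$.
So the window lies in $[q-2D,q+D]$ and has length at most $32ms$.
Hence $\widehat g_h$ vanishes outside $C_{x(h)}$, and
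\begin{equation}\label{eq:L1h}
\|\widehat g_h-\overline g_h\|_1\le32m\omega .
\end{equation}

The window of $h_0$ is $[y_0,y_0+D/8]$, of length $4ms$.
Hence $\widehat g_{h_0}$ vanishes outside $C_{\rm in}$, and $\|\widehat g_{h_0}-\overline g_{h_0}\|_1\le4m\omega$.
Its mass $\chi$ satisfies $|\chi-1|\le5m\omega\le1/2$, so $|1/\chi-1|\le10m\omega$.
We take
\[
\rho=\widehat g_{h_0}/\chi,\qquad\mu=\mu^{\widehat g}.
\]
Then, for every cell $I$,
\begin{equation}\label{eq:rho}
\|\rho-g_{h_0}\|_I\le11m\omega/s,\qquad\|\rho-\overline g_{h_0}\|_1\le9m\omega .
\end{equation}

\emph{Step 4: feasibility.}
The constraints on $\rho$ and $\mu$ follow from \eqref{eq:taylor} and subadditivity.
Let $I$ be a piece of $C_x$.
Lemma~\ref{lem:gauss} gives $\dfc_I(g_h)\le\omega/s$ for every $h$.
By \eqref{eq:telescope} and \eqref{eq:weights},
\[
\dfc_I\big(S_x[g_{h_0},\mu^g]\big)\le\omega/s .
\]
Next, we bound the three terms of \eqref{eq:S} using \eqref{eq:restrict}, \eqref{eq:weights}, \eqref{eq:taylor} and \eqref{eq:rho}:
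\[
\big\|S_x[\rho,\mu]-S_x[g_{h_0},\mu^g]\big\|_I\le(11m+T+T)\,\omega/s .
\]
Thus $\dfc_I(S_x[\rho,\mu])\le(1+11m+2T)\omega/s\le\zeta$, which means that $\dfc_I(\nu_x)\le0$.

\emph{Step 5: objective value.}
By \eqref{eq:L1}, \eqref{eq:weights}, \eqref{eq:L1h} and \eqref{eq:rho},
\[
\sum_x\big\|S_x[\rho,\mu]-S_x[\overline g_{h_0},\mu^{\overline g}]\big\|_1\le9m\omega+64mT\omega\le73\,mT\omega .
\]
All these functions are supported where $|G|\le B$.
By \eqref{eq:telescope}, the objective value is therefore at most $\overline p\,E+B\zeta\Lambda+73mTB\omega$, where
\[
E=\sum_{h\in\mathcal H_{\rm s}}w(h)\int G(x(h),y')\,\frac{\overline g_h(y')}{\overline p}\,dy' .
\]
Since $|E|\le B$, we have $\overline p\,E\le E+B\omega$.

It remains to bound $E$.
Let $h\in\mathcal H_{\rm s}$, and let $y'$ lie in its window, so that $y'\le y(h)$.
Either $(x(h),y(h))$ is settled, or $\gamma^{-t(h)}\ge8$ and then $y(h)-y'\ge D$.
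In both cases, Lemma~\ref{lem:handover} gives $G(x(h),y')\le\Phi(W(x(h),y(h)))$.
The function $W$ has constant sign, and on the corresponding half-line $\Phi$ is affine with a non-negative constant term.
Using \eqref{eq:weights} and then Lemma~\ref{lem:basic}-(iii),
\[
E\le\Phi\Big(\sum_{h\in\mathcal H_{\rm s}}w(h)\,W(x(h),y(h))\Big)\le\Phi\big(J^\pi(x_0,y_0+D/4)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:refine}]
The program \eqref{eq:LP} is feasible by Lemma~\ref{lem:complete} and bounded below by Lemma~\ref{lem:sound}.
Compute an optimal solution and its value $v$ in polynomial time \citep{khachiyan}, and let $u=v+B\zeta\Lambda$.
Lemma~\ref{lem:sound} gives $\widehat\pi$ and the first inequality.
Taking the infimum over $\pi$ in Lemma~\ref{lem:complete},
\[
u\le\Phi\big(W(x_0,y_0+D/4)\big)+2B\zeta\Lambda+74\,mTB\omega .
\]
By \eqref{eq:extra} and \eqref{eq:m}, the last two terms add up to at most $\beta$.
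\end{proof}

\subsection{Bisection on the atoms}

Let $\varepsilon,\eta\in(0,1]$, and set
\[
K=\Big\lceil\log_2\frac{2M}\eta\Big\rceil,\qquad
\theta=\frac\varepsilon{2(K+1)},\qquad
\beta=\frac\eta{4(K+1)},\qquad
D_k=\frac{2M}{2^k}.
\]
To keep the tables small, we only use levels in
\[
\mathcal L=\{0\}\cup\{\pm\beta(1+\theta)^j:\ 0\le j\le j_{\max}\},
\]
where $j_{\max}$ is the least $j$ with $\beta(1+\theta)^j\ge2M$.
This set lies in $[-4M,4M]$ and has $O(K^2/\varepsilon)$ elements.
For $v\ge-2M$, let $\up(v)$ be the smallest element of $\mathcal L$ that is at least $\min(v,2M)$.
Then
\begin{equation}\label{eq:round}
\up(v)\le v+\theta|v|+\beta .
\end{equation}

\begin{algorithm}[ht]
\caption{\textsc{Atom Bisection}.}\label{alg}
\begin{algorithmic}[1]
\State table $0$: give each state $x$ the single atom $\big(M,\ \up(\psi(M-V^*(x))),\ \pi^*\big)$
\For{$k=0,\dots,K-1$}
\State start table $k+1$ as a copy of table $k$, whose sets of locations we denote by $Q_x$
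\For{each state $x$ and each $y_0\in\frac{D_k}4\mathbb Z\cap[-M,M]$ within distance $D_k$ of $Q_x$}
\State apply Proposition~\ref{prop:refine} to table $k$ with $(D_k,x,y_0,\beta)$, obtaining $(\widehat\pi,u)$
\State add the atom $(y_0,\up(u),\widehat\pi)$ at state $x$ in table $k+1$
\EndFor
\State for each state and level in table $k+1$, keep only one atom with the largest location
\EndFor
\State \Return table $K$
\end{algorithmic}
\end{algorithm}

We can now state the main result.

\begin{theorem}\textsc{(Polynomial-time control of the tails).}\label{th:main}
Let $\psi$ be an elementary loss and let $\varepsilon,\eta\in(0,1]$.
Algorithm~\ref{alg} is deterministic, and it runs in time polynomial in $L$, $1/\varepsilon$ and the binary length of $\eta$.
It returns a table with $O\big(\varepsilon^{-1}\log^2(2M/\eta)\big)$ atoms per state such that, for all $x\in\X$ and $y\in\R$,
\[
W(x,y)\ \le\ J^{\pi_{x,y}}(x,y)\ \le\ G(x,y)\ \le\ W(x,y+\eta)+\varepsilon\,|W(x,y+\eta)|+\eta .
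\]
\end{theorem}

\begin{proof}
For $0\le k\le K$, let
\[
\Phi_k(v)=v+2(k+1)\theta\,|v|+4(k+1)\beta .
\]
These functions are admissible in Definition~\ref{def:accuracy}, and $\Phi_K(v)=v+\varepsilon|v|+\eta$.
We show by induction that table $k$ is $(D_k,\Phi_k)$-accurate.
Since $D_K\le\eta$, this and \eqref{eq:certified} give the inequalities.
It is enough to consider $|y|<M$.
We write $G_k$ for the bound of table $k$.

\emph{Base case.}
By Lemma~\ref{lem:basic}-(ii) and \eqref{eq:round},
\[
G_0(x,y)=\up(W(x,M))\le\Phi_0(W(x,y+2M)).
\]

\emph{Induction step.}
The new triples are atoms, because $-2M\le J^{\widehat\pi}(x,y_0)\le\min(u,2M)\le\up(u)$.
The pruning step keeps an atom at $M$ and does not change the bound.
In particular, $G_{k+1}\le G_k$.
Write $D=D_k$ and $v=W(x,y+D/2)$.

If $(x,y+D/2)$ is settled for table $k$, then Lemma~\ref{lem:handover} gives $G_{k+1}(x,y)\le G_k(x,y)\le\Phi_k(v)$.

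Otherwise, $y$ is within $D/2$ of $Q_x$.
Let $y_0$ be the least multiple of $D/4$ that is at least $y$.
As $M$ is a multiple of $D/4$, we have $y_0\le M$, so the algorithm treats $(x,y_0)$.
Since $y_0+D/4\le y+D/2$, Proposition~\ref{prop:refine} gives $u\le\Phi_k(v)+\beta$.
The right-hand side of \eqref{eq:round} is non-decreasing, and $|\Phi_k(v)+\beta|\le2|v|+(4k+5)\beta$.
Therefore
\[
G_{k+1}(x,y)\le\up(u)\le\Phi_k(v)+2\beta+\theta\big(2|v|+(4k+5)\beta\big)\le\Phi_{k+1}(v),
\]
where we used $\theta(4k+5)\le2$.

\emph{Complexity.}
Each table has at most $|\mathcal L|$ atoms per state.
So the algorithm solves at most $9K|\X|(|\mathcal L|+1)$ linear programs.
All locations are multiples of $M/2^K$ in $[-M,M]$, and all levels belong to $\mathcal L$, so their binary lengths are polynomial.
A program depends on the earlier ones only through these numbers.
The output policies are described by the $K+1$ tables and by the solutions of the programs.
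\end{proof}

The tolerance $\eta$ can be exponentially small at polynomial cost.
An output policy hands over at most $K$ times, each time to a coarser table or to $\pi^*$.
Between handovers, it is a stationary randomized rule in the state and in one real register, the same register as in \citet{bauerle}.

\section{Safe or risky control}\label{sec:control}

Theorem~\ref{th:main} treats the safe and risky problems of Definition~\ref{def:loss} for a given target.
We now turn to criteria in which the target has to be chosen, and then to undiscounted returns.
The initial state $x_0$ is fixed, and no assumption of balance is made.

\subsection{Value-at-risk and average value-at-risk}

\begin{corollary}\textsc{(Optimality up to a change of level).}\label{cor:level}
Let $\mathrm{Risk}\in\{\AVaR,\VaR\}$, $\alpha\in(0,1)$ and $\varepsilon,\eta\in(0,1]$.
In time polynomial in $L$, $1/\varepsilon$ and the binary lengths of $\alpha$ and $\eta$, one can compute a policy $\widehat\pi$ such that
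\[
\mathrm{Risk}_\alpha(\widehat\pi)\ \ge\ \sup_\pi\mathrm{Risk}_{\alpha/(1+\varepsilon)}(\pi)-\eta .
\]
\end{corollary}

\begin{proof}
Let $\alpha'=\alpha/(1+\varepsilon)$, and let $\pi$ be any policy.

\emph{AVaR.}
Apply Theorem~\ref{th:main} with $\psi(z)=z_+$ and errors $\varepsilon$ and $\eta'=\alpha\eta/2$.
Choose an atom $(q,\ell,\widehat\pi)$ at $x_0$ that maximizes $q-\ell/\alpha$.
By \eqref{eq:RU} and the definition of $G$,
\[
\AVaR_\alpha(\widehat\pi)\ge q-\ell/\alpha\ge y-G(x_0,y)/\alpha\qquad\text{whenever }|y|<M .
\]
Let $y^*=F_Z^{-1}(\alpha')$ under $\pi$, so that $|y^*|\le M-1$, and take $y=y^*-\eta'$.
Then $G(x_0,y)\le(1+\varepsilon)\E^\pi(y^*-Z)_++\eta'$.
Hence
\[
\AVaR_\alpha(\widehat\pi)\ge y^*-\frac1{\alpha'}\E^\pi(y^*-Z)_+-\eta'-\frac{\eta'}\alpha\ge\AVaR_{\alpha'}(\pi)-\eta .
\]

\emph{VaR.}
Apply Theorem~\ref{th:main} with $\psi(z)=\I\{z>0\}$ and errors $\varepsilon/2$ and $\eta'=\min(\eta,\alpha\varepsilon/4)$.
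For $y^*=\VaR_{\alpha'}(\pi)$, we get $G(x_0,y^*-\eta')\le(1+\varepsilon/2)\alpha'+\eta'\le\alpha$.
So some atom at $x_0$ has level at most $\alpha$ and location at least $y^*-\eta'$.
Among the atoms with level at most $\alpha$, choose one with the largest location $q$.
Its policy has $\VaR_\alpha\ge q\ge y^*-\eta$.
\end{proof}

\subsection{A fully polynomial-time approximation scheme}

For the AVaR, the change of level and the additive error can both be turned into a purely multiplicative error.

\begin{definition}\textsc{(Risk premium).}
The risk premium of a policy is $\Prem_\alpha(\pi)=V^*(x_0)-\AVaR_\alpha(\pi)$.
\end{definition}

The premium is non-negative, and minimizing it is the same as maximizing the AVaR.
It does not change when a constant is added to the rewards.
In a balanced MDP, it is the gap between the mean and the AVaR of the policy.

\begin{theorem}\textsc{(Safest policies).}\label{th:fptas}
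Each of the following can be computed in time polynomial in $L$, $1/\varepsilon$ and the binary length of $\alpha$.
\begin{enumerate}[(i)]
\item For any MDP and any $\alpha\in(0,1/2]$, a policy $\widehat\pi$ such that
\[
\Prem_\alpha(\widehat\pi)\le(1+\varepsilon)\inf_\pi\Prem_\alpha(\pi).
\]
\item For any MDP with $r\le0$ and any $\alpha\in(0,1)$, a policy $\widehat\pi$ such that
\[
|\AVaR_\alpha(\widehat\pi)|\le(1+\varepsilon)\inf_\pi|\AVaR_\alpha(\pi)| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to obtain the factor $1+3\varepsilon$.
Let $\alpha'=\alpha/(1+\varepsilon)$.

\noindent(i) \emph{Changing the level.}
Fix $\pi$ and let $\phi(v)=V^*(x_0)-F_Z^{-1}(v)$.
This function is non-increasing, with $\int_0^1\phi\ge0$ and $\int_0^\alpha\phi=\alpha\Prem_\alpha(\pi)$.
For $v\le\alpha\le1/2$,
\[
\phi(v)\ge\frac1{1-\alpha}\int_\alpha^1\phi\ge-\frac\alpha{1-\alpha}\Prem_\alpha(\pi)\ge-\Prem_\alpha(\pi).
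\]
Integrating over $[\alpha',\alpha]$ gives $\alpha'\Prem_{\alpha'}(\pi)\le(2\alpha-\alpha')\Prem_\alpha(\pi)$.
Thus $\Prem_{\alpha'}(\pi)\le(1+2\varepsilon)\Prem_\alpha(\pi)$, and the policy of Corollary~\ref{cor:level} satisfies
\begin{equation}\label{eq:almost}
\Prem_\alpha(\widehat\pi)\le(1+2\varepsilon)\inf_\pi\Prem_\alpha(\pi)+\eta .
\end{equation}

\emph{Removing the additive error.}
We show that the infimum is either zero or at least $2^{-\mathrm{poly}(L)}$.
Let $\xi(x,a,x')=V^*(x)-r(x,a,x')-\gamma V^*(x')$ and $\xi_t=\xi(X_t,A_t,X_{t+1})$.
By the Bellman optimality equation, each $\xi_t$ has a non-negative mean given the past.
Moreover,
\[
\Gamma:=V^*(x_0)-Z=\sum_{t\ge0}\gamma^t\xi_t .
\]
Let $\X_0=\X$.
Let $\X_{j+1}$ be the set of states having an action all of whose possible transitions have $\xi=0$ and lead into $\X_j$.
These sets decrease, so they are constant from $j=n:=|\X|$ on.
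If $x_0\in\X_n$, the corresponding actions form a stationary policy with $\Gamma=0$, and we return it.

Suppose that $x_0\notin\X_n$, and let $\xi_{\min}$ be the least non-zero value of $|\xi|$.
By induction on $j$, any policy started outside $\X_j$ meets a non-zero $\xi_t$ within $j$ steps with probability at least $p_{\min}^j$.
Let $\Gamma'$ be the first non-zero term $\gamma^t\xi_t$ with $t<n$, or $0$ if there is none.
This is the sum defining $\Gamma$, stopped at a bounded stopping time.
So $\E\Gamma'\ge0$, and the conditional mean of $\Gamma$ at that time is at least $\Gamma'$.
By Jensen's inequality,
\[
\E\,\Gamma_+\ge\E\,\Gamma'_+\ge\tfrac12\E|\Gamma'|\ge\tfrac12(p_{\min}\gamma)^n\xi_{\min}=:\lambda .
\]
The weight $w=1+\I\{\Gamma>0\}-\Pb(\Gamma>0)$ has mean $1$ and lies in $[0,2]$, so it is admissible in \eqref{eq:dual}.
Hence, for every policy,
\[
\Prem_\alpha(\pi)\ge\E[w\Gamma]=\Pb(\Gamma\le0)\,\E\Gamma+\E\,\Gamma_+\ge\lambda .
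\]
The number $\lambda$ has polynomial binary length, and we take $\eta=\varepsilon\min(1,\lambda)$ in \eqref{eq:almost}.

\medskip\noindent(ii)
Here $F_Z^{-1}\le0$, so $|\AVaR_{\alpha'}(\pi)|\le(1+\varepsilon)|\AVaR_\alpha(\pi)|$.
If $V^*(x_0)=0$, then $Z=0$ almost surely under $\pi^*$, and we return $\pi^*$.
Otherwise, every policy has $|\AVaR_\alpha(\pi)|\ge|V^*(x_0)|>0$, and we apply Corollary~\ref{cor:level} with $\eta=\varepsilon\min(1,|V^*(x_0)|)$.
\end{proof}

\subsection{Undiscounted returns}

Since $\gamma$ may be exponentially close to $1$, total rewards are covered as well.
Call an MDP \emph{terminating} if it has an absorbing state with zero rewards that is reached almost surely, from every state and under every policy.
Deciding whether some policy meets a given budget with a given probability is then PSPACE-hard, even when all rewards are costs \citep{haase}.
The approximate problem is polynomial.

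\begin{corollary}\textsc{(Meeting a budget).}
Consider a terminating MDP with integer rewards, its total reward $Z^{\rm tot}=\sum_tR_t$, and an integer $y$.
In time polynomial in $1/\varepsilon$ and in the binary lengths of the MDP, $y$ and $\eta$, one can compute policies $\pi_{\rm safe}$ and $\pi_{\rm risky}$ such that
\begin{align*}
\Pb^{\pi_{\rm safe}}(Z^{\rm tot}<y)&\le(1+\varepsilon)\inf_\pi\Pb^\pi(Z^{\rm tot}<y)+\eta,\\
\Pb^{\pi_{\rm risky}}(Z^{\rm tot}\ge y)&\ge(1-\varepsilon)\sup_\pi\Pb^\pi(Z^{\rm tot}\ge y)-\eta .
\end{align*}
\end{corollary}

\begin{proof}
Let $n=|\X|$.
From any state, any policy is absorbed within $n$ steps with probability at least $p_{\min}^n$.
So it is absorbed within $H=n\lceil p_{\min}^{-n}\rceil\lceil\log_2(8/\eta)\rceil$ steps with probability at least $1-\eta/8$.
Take $\gamma=1-1/(8H^2(1+\|r\|_\infty))$, which has polynomial binary length.
On that event, $|Z-Z^{\rm tot}|\le1/8$.
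There, $Z^{\rm tot}<y$ is equivalent to $Z<y'$ for every $y'\in[y-\frac12,y-\frac14]$.
Apply Theorem~\ref{th:main} to each indicator loss, with errors $\varepsilon$ and $\eta/4$, at the target $y-\frac12$.
The total additive error is at most $\eta/8+(1+\varepsilon)\eta/8+\eta/4\le\eta$.
\end{proof}

\section{Illustrations}\label{sec:illustrations}

Both examples can be computed by hand.

\subsection{Two atoms can break ties badly}

Let $\alpha=1/2$, and give the agent a single choice, at the initial state.
Action $a_1$ yields an infinite sequence of independent fair rewards $\pm1$.
Action $a_2$ yields one fair reward $\pm2$ and nothing afterwards.
Five states suffice to model this, and the MDP is balanced with $V^*=0$.

For a symmetric distribution, the AVaR at level $1/2$ is minus the mean absolute value.
Under $a_1$, the diatomic operator of \citet{achab} therefore maps the atoms $\pm b$ to $\pm\max(1,\gamma b)$, and its fixed point is $\pm1$.
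Under $a_2$, the atoms are $\pm2$.
Their safe rule selects $a_1$ for every $\gamma$.

The true premium of $a_2$ is $2$.
Under $a_1$, we have $\E Z^2=1/(1-\gamma^2)$ and $\E Z^4\le3(\E Z^2)^2$.
By H\"older's inequality, the premium of $a_1$ is
\[
\E|Z|\ge\frac{(\E Z^2)^{3/2}}{(\E Z^4)^{1/2}}\ge\frac1{\sqrt{3(1-\gamma^2)}} .
\]
The diatomic rule thus loses a factor of order $(1-\gamma)^{-1/2}$, whereas Theorem~\ref{th:fptas} loses at most $1+\varepsilon$.

\subsection{The dependence on $\varepsilon$ cannot be logarithmic}

Given positive integers $w_0,\dots,w_{n-1}$ and $c$, consider the Markov chain that pays $\gamma^{-t}w_t$ or $0$ at time $t<n$, according to a fair coin, and nothing afterwards.
For $c<y\le c+1$, the number $2^n\,\Pb(Z<y)$ counts the subsets of weight at most $c$, which is a \#P-hard quantity \citep{dyer}.
Theorem~\ref{th:main} determines it exactly when $\varepsilon=\eta=2^{-n-2}$.
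So, unless $\mathrm{FP}=\#\mathrm P$, the running time in that theorem cannot be polynomial in $\log(1/\varepsilon)$ as it is in $\log(1/\eta)$.

\section{Conclusion}\label{sec:conclusion}

We showed that static AVaR control admits a fully polynomial-time approximation scheme in every finite discounted MDP, and we gave similar guarantees for the VaR, the tail probabilities and the shortfall.
The horizon, the scale of the rewards and the risk level affect the running time only through their number of bits, as in the risk-neutral problem.

The result has limitations.
We did not try to reduce the degree of the polynomial, and we make no claim about practical speed.
The policies are randomized and keep a real register.
The smoothing argument uses the linearity of occupation measures, so it does not cover a static risk criterion combined with a rectangular adversary on the transitions.
Whether that two-player problem can also be approximated in polynomial time is the main question that we leave open.

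\appendix
\section*{Appendix A. Gaussians on short intervals}

\begin{lemma}\textsc{(Local expansion of a Gaussian).}\label{lem:gauss}
Let $m\ge6$ and $s>0$, and let $g$ be a Gaussian density with standard deviation $s'\ge s$.
Let $I$ be an interval with midpoint $c$ and half-length $h\le s/(4m)$.
Let $\widehat g$ be the Taylor polynomial of $g$ of degree $m$ at $c$ if $c$ is within $ms'$ of the mean, and let $\widehat g=0$ otherwise.
Then
\[
\dfc_I(\widehat g)\le0,\qquad\|\widehat g\|_I\le1/s,\qquad\|g-\widehat g\|_I\le2^{-m}/s .
\]
In particular, $\dfc_I(g)\le2^{-m}/s$.
\end{lemma}

\begin{proof}
Let $z$ be the signed distance from the mean to $c$, divided by $s'$, and let $\lambda=h/s'\le1/(4m)$.
Then
\[
g(c+hv)=g(c)\exp\big(-z\lambda v-\lambda^2v^2/2\big)=\sum_{j\ge0}c_jv^j,
\qquad c_0=g(c)\le\frac{e^{-z^2/2}}{2s}.
\]
Expanding the exponential shows that, for $t\ge0$,
\begin{equation}\label{eq:majorant}
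\sum_{j\ge0}|c_j|\,t^j\le c_0\exp\big(|z|\lambda t+\lambda^2t^2/2\big).
\end{equation}

Suppose that $|z|\le m$, and take $t=2$.
The right-hand side of \eqref{eq:majorant} is at most $c_0\exp(\frac12+\frac1{8m^2})\le2c_0$.
Hence $\sum_j|c_j|\le2c_0\le1/s$, which gives the first two claims.
Moreover, $\sum_{j>m}|c_j|\le2^{-m}\cdot2c_0\le2^{-m}/s$.

Suppose that $|z|>m$, and take $t=1$.
Since $z^2/2\ge3|z|$ and $|z|\lambda+\lambda^2/2\le|z|$, we get $\|g\|_I\le e^{-2|z|}/s\le2^{-m}/s$.

In both cases, $\dfc_I(g)\le\dfc_I(\widehat g)+\|g-\widehat g\|_I\le2^{-m}/s$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Achab and Neu(2021)]{achab}
M.~Achab and G.~Neu.
Robustness and risk management via distributional dynamic programming.
arXiv:2112.15430, 2021.

\bibitem[Altman(1999)]{altman}
E.~Altman.
\emph{Constrained Markov Decision Processes}.
Chapman and Hall/CRC, 1999.

\bibitem[\'Avila Pires et~al.(2025)]{pires}
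B.~\'Avila Pires, M.~Rowland, D.~Borsa, Z.~D. Guo, K.~Khetarpal, A.~Barreto, D.~Abel, R.~Munos, and W.~Dabney.
Optimizing return distributions with distributional dynamic programming.
arXiv:2501.13028, 2025.

\bibitem[B\"auerle and Ott(2011)]{bauerle}
N.~B\"auerle and J.~Ott.
Markov decision processes with average-value-at-risk criteria.
\emph{Mathematical Methods of Operations Research}, 74(3), 2011.

\bibitem[Bellemare et~al.(2017)]{bellemare17}
M.~G. Bellemare, W.~Dabney, and R.~Munos.
A distributional perspective on reinforcement learning.
In \emph{ICML}, 2017.

\bibitem[Bellemare et~al.(2023)]{bellemare23}
M.~G. Bellemare, W.~Dabney, and M.~Rowland.
\emph{Distributional Reinforcement Learning}.
MIT Press, 2023.

\bibitem[Br\'azdil et~al.(2013)]{brazdil}
T.~Br\'azdil, T.~Chen, V.~Forejt, P.~Novotn\'y, and A.~Simaitis.
Solvency Markov decision processes with interest.
In \emph{FSTTCS}, 2013.

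\bibitem[Chow and Tsitsiklis(1991)]{chow91}
C.-S. Chow and J.~N. Tsitsiklis.
An optimal one-way multigrid algorithm for discrete-time stochastic control.
\emph{IEEE Transactions on Automatic Control}, 36(8), 1991.

\bibitem[Chow et~al.(2015)]{chow15}
Y.~Chow, A.~Tamar, S.~Mannor, and M.~Pavone.
Risk-sensitive and robust decision-making: a CVaR optimization approach.
In \emph{NeurIPS}, 2015.

\bibitem[Dyer et~al.(1993)]{dyer}
M.~Dyer, A.~Frieze, R.~Kannan, A.~Kapoor, L.~Perkovic, and U.~Vazirani.
A mildly exponential time algorithm for approximating the number of solutions to a multidimensional knapsack problem.
\emph{Combinatorics, Probability and Computing}, 2(3), 1993.

\bibitem[Fearnley(2026)]{fearnley}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time.
arXiv:2612.02217, 2026.

\bibitem[F\"ollmer and Schied(2016)]{follmer}
H.~F\"ollmer and A.~Schied.
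\emph{Stochastic Finance: An Introduction in Discrete Time}.
De Gruyter, fourth edition, 2016.

\bibitem[Gopalan et~al.(2011)]{gopalan}
P.~Gopalan, A.~Klivans, R.~Meka, D.~\v{S}tefankovi\v{c}, S.~Vempala, and E.~Vigoda.
An FPTAS for \#Knapsack and related counting problems.
In \emph{FOCS}, 2011.

\bibitem[Grand-Cl\'ement(2026)]{grandclement}
J.~Grand-Cl\'ement.
Robust Markov decision processes: an introduction using convex optimization and game theory.
arXiv:2611.06672, 2026.

\bibitem[Greengard and Strain(1991)]{greengard}
L.~Greengard and J.~Strain.
The fast Gauss transform.
\emph{SIAM Journal on Scientific and Statistical Computing}, 12(1), 1991.

\bibitem[Haase and Kiefer(2015)]{haase}
C.~Haase and S.~Kiefer.
The odds of staying on budget.
In \emph{ICALP}, 2015.

\bibitem[Halman et~al.(2014)]{halman}
N.~Halman, D.~Klabjan, C.-L. Li, J.~Orlin, and D.~Simchi-Levi.
Fully polynomial time approximation schemes for stochastic dynamic programs.
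\emph{SIAM Journal on Discrete Mathematics}, 28(4), 2014.

\bibitem[Hau et~al.(2023)]{hau}
J.~L. Hau, E.~Delage, M.~Ghavamzadeh, and M.~Petrik.
On dynamic programming decompositions of static risk measures in Markov decision processes.
In \emph{NeurIPS}, 2023.

\bibitem[Iyengar(2005)]{iyengar}
G.~N. Iyengar.
Robust dynamic programming.
\emph{Mathematics of Operations Research}, 30(2), 2005.

\bibitem[Khachiyan(1979)]{khachiyan}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Doklady Akademii Nauk SSSR}, 244(5), 1979.

\bibitem[Krylov(2000)]{krylov}
N.~V. Krylov.
On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients.
\emph{Probability Theory and Related Fields}, 117, 2000.

\bibitem[Latha et~al.(2026)]{latha}
D.~Latha, D.~Reji, D.~\v{Z}ikeli\'c, and S.~Krishna.
Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games.
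arXiv:2610.26568, 2026.

\bibitem[Marthe et~al.(2023)]{marthe}
A.~Marthe, A.~Garivier, and C.~Vernade.
Beyond average return in Markov decision processes.
In \emph{NeurIPS}, 2023.

\bibitem[Moghimi and Ku(2025)]{moghimi}
M.~Moghimi and H.~Ku.
Beyond CVaR: leveraging static spectral risk measures for enhanced decision-making in distributional reinforcement learning.
In \emph{ICML}, 2025.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
A.~Nilim and L.~El~Ghaoui.
Robust control of Markov decision processes with uncertain transition matrices.
\emph{Operations Research}, 53(5), 2005.

\bibitem[Puterman(1994)]{puterman}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\bibitem[Randour et~al.(2015)]{randour}
M.~Randour, J.-F. Raskin, and O.~Sankur.
Percentile queries in multi-dimensional Markov decision processes.
In \emph{CAV}, 2015.

\bibitem[Rockafellar and Uryasev(2002)]{rockafellar}
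R.~T. Rockafellar and S.~Uryasev.
Conditional value-at-risk for general loss distributions.
\emph{Journal of Banking and Finance}, 26(7), 2002.

\bibitem[White(1993)]{white}
D.~J. White.
Minimizing a threshold probability in discounted Markov decision processes.
\emph{Journal of Mathematical Analysis and Applications}, 173(2), 1993.

\end{thebibliography}

\end{document}
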